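# A Sharp Analysis of the AT Stability of Approximate Message Passing and Applications to Ridgeless Multi-Class Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Çakmak, Lu and Opper showed that approximate message passing for ridge-regularized convex problems converges at a rate $\rho_{\rm AT}<1$. We determine how far this inequality can be improved as the ridge parameter $\lambda$ vanishes. Over smooth convex losses we find the exact worst-case gap $1-\rho_{\rm AT}$, which is of order $\sqrt\lambda$. For the cross-entropy loss with $K$ classes, the gap is uniform in $\lambda$ except at separability thresholds, where it closes. There are at most $K-1$ thresholds, and $K-1$ can occur. In the symmetric softmax model we find the exact order of the gap at the threshold. The three-class example that simulations had suggested to be critical is not critical.

## I. Introduction

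Approximate message passing (AMP) is both an algorithm for high-dimensional convex estimation and a tool for analyzing it. Both uses require the iterates to converge. For scalar iterates, Bolthausen [2] tied convergence to the de Almeida–Thouless (AT) condition. Çakmak, Lu and Opper [1] found the matrix-valued criterion. Started at the fixed point of its state evolution, AMP has squared error $O(\rho_{\rm AT}^t)$ in the high-dimensional limit, and $\rho_{\rm AT}<1$ for a convex loss with ridge parameter $\lambda>0$.

This inequality comes with no estimate of the gap $1-\rho_{\rm AT}$. From simulations with three classes and two samples per feature, [1] suggests that the gap closes as $\lambda\to0$.

For two classes the picture is largely understood. Separability is lost at a single threshold [3], and the fixed-point equations on its two sides are analyzed in [4], [5]. In the separable phase, statistical-physics calculations relate stability to the number of active constraints per parameter; see [6] for the perceptron and [7] for the logistic loss. For several classes, Asgari, Montanari and Saeed [8] characterize the minimizer and its Hessian spectrum. To our knowledge, earlier work neither bounds the multi-class gap uniformly in $\lambda$ nor gives its order at a threshold. The difficulty is that some classes may be separable while others are not, so the order matrices live on several scales at once.

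Our main contribution is to locate exactly where the gap closes.

- Theorem 1 gives the optimal bound on $\rho_{\rm AT}$ over all smooth convex losses.
- Theorem 2 treats the cross-entropy loss with any positive label likelihood. It identifies the points at which the gap closes as a set of at most $K-1$ separability thresholds.
- Theorem 3 gives the order of the gap at the threshold of the symmetric model, including logarithmic factors. Corollary 1 disproves the suggestion in [1].

Several ideas are borrowed. Describing predictors as constrained perturbations of a Gaussian follows [4], [5], [8]. Splitting the data into a separable and a strongly convex part follows [9]. Our coupling lemma is a two-function version of the two-time map of [1], [2]. Critical subspaces are a standard device for Brascamp–Lieb inequalities [10].

*Organization:* Section II treats general losses, Section III the cross-entropy loss, and Section IV examples. Section V concludes. The remaining proofs are in the appendices.

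### A. Notations

Vectors are rows unless stated otherwise. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|W\|=(\mathbb E|W|^2)^{1/2}$.

Let $e_{jk}=e_j-e_k$ and $H=\mathbf 1^\perp\subset\mathbb R^K$. For a subspace $D$, $\Pi_D$ is its orthogonal projector and $D\mathcal M$ its image under $\mathcal M$. For a partition $\pi$ of $[K]$, $D_\pi$ is the space of vectors that are constant on its blocks. For $A\subset[K]$, let $T_A=\mathrm{span}\{e_{jk}:j,k\in A\}$.

We put $L=\ln(1/\lambda)$. Positive constants $c,C$, and those in $\asymp$, do not depend on $\lambda$.

## II. Analysis of the AT Eigenvalue

The problem in [1] is
$$\omega^\star=\arg\min_{\omega\in\mathbb R^{d\times K}}\ \sum_{i\le n}l(x_i\omega;y_i)+\frac\lambda2|\omega|^2,$$
with $x_i\sim\mathcal N(0,I/d)$ and $\alpha=n/d$ fixed. A label $y$ depends on its features through a projection $G_0\sim\mathcal N(0,\mathcal I)$.

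**Definition 1** (Fixed point [1]). Let $G\sim\mathcal N(0,\mathcal I)$ be independent of $(G_0,y)$. Given $K\times K$ matrices $\mathcal B$, $\mathcal C\ge0$ and $\mathcal V>0$, put $\mathcal S=\sqrt{\mathcal C}$, $\Gamma=G_0\mathcal B+G\mathcal S$ and
$$\Theta=\arg\min_\theta\ l(\theta;y)+\tfrac12(\theta-\Gamma)\mathcal V(\theta-\Gamma)^\top .$$
Let $F=\Theta-\Gamma$, $U=-l'(\Theta;y)=F\mathcal V$ and $\Lambda=l''(\Theta;y)$. The fixed-point equations are
$$\mathcal V=\lambda\mathcal I+\alpha\mathbb E[\Lambda(\mathcal V+\Lambda)^{-1}\mathcal V],\qquad\lambda\mathcal B=\alpha\mathbb E[G_0^\top U],\qquad\mathcal C=\alpha\mathbb E[F^\top F].\tag{1}$$

The Jacobian of $F$ with respect to $\Gamma$ is $f'=-\Lambda(\mathcal V+\Lambda)^{-1}$, and $\rho_{\rm AT}$ is the spectral radius of $\alpha\mathbb E[f'\otimes f']$. Conjugating $-f'$ by $\mathcal V^{1/2}$ gives the symmetric matrix $\mathcal P=\mathcal I-\mathcal V^{1/2}(\mathcal V+\Lambda)^{-1}\mathcal V^{1/2}$. Thus
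$$0\le\mathcal P\le\mathcal I,\qquad\alpha\mathbb E\mathcal P=\mathcal I-\lambda\mathcal V^{-1},\qquad\rho_{\rm AT}=\max_{|\mathcal X|=1}\alpha\mathbb E\,\mathrm{tr}(\mathcal X^\top\mathcal P\mathcal X\mathcal P).\tag{2}$$

**Theorem 1.** *Let $0\le l''\le\kappa\mathcal I$. For every $K$ and $\alpha$, every solution of (1) satisfies*
$$\rho_{\rm AT}\le\max_{v\in\mathrm{spec}\,\mathcal V}\frac{\kappa}{v+\kappa}\Big(1-\frac\lambda v\Big)\le\frac{\sqrt{1+\kappa/\lambda}-1}{\sqrt{1+\kappa/\lambda}+1}.\tag{3}$$
*Equality holds for $l=\frac\kappa2|\theta-e_y|^2$ and $\alpha=1+\lambda/\kappa$.*

### A. The Proof of Theorem 1

Let $\mathcal M=\kappa(\mathcal V+\kappa\mathcal I)^{-1}$ and $\mathcal N=\mathcal I-\lambda\mathcal V^{-1}$, which commute. Since $0\le\mathcal P\le\mathcal M$, the matrix $\alpha\mathbb E[\mathcal P\otimes\mathcal P]$ is bounded above by both $\mathcal M\otimes\mathcal N$ and $\mathcal N\otimes\mathcal M$. The geometric mean of positive semidefinite matrices is monotone in each argument [11]. Hence
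$$\alpha\mathbb E[\mathcal P\otimes\mathcal P]\le(\mathcal M\mathcal N)^{1/2}\otimes(\mathcal M\mathcal N)^{1/2},$$
which gives the first inequality.

The function of $v$ in (3) is maximal at $v=\lambda(1+\sqrt{1+\kappa/\lambda})$, which gives the second. In the stated example, $\mathcal V=v\mathcal I$ solves the first equation of (1) and $\mathcal P=\mathcal M$. The other two equations are linear in $\mathcal B$ and $\mathcal C$ respectively, and are solvable. ∎

So the gap can close only if $\mathcal V$ has an eigenvalue with $\lambda\ll v\ll1$.

## III. Application to Multi-Class Classification

**Assumption 1.** The loss is $l(\theta;y)=\ln\sum_ke^{\theta_k}-\theta_y$ with $y\in[K]$ and $K\ge2$. Moreover, $\mathbb P(y=k\mid G_0)>0$ almost surely for each $k$.

With $p=\mathrm{softmax}(\Theta)$ we have
$$U=\sum_kp_ke_{yk},\qquad\Lambda=\sum_{j<k}p_jp_k\,e_{jk}^\top e_{jk}\le\mathcal I.\tag{4}$$
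Hence $\mathbf 1\mathcal V=\lambda\mathbf 1$, and $U,F,\Gamma,\Theta$ lie in $H$. Stein's lemma and (1) give
$$\alpha\mathbb E[G^\top U]=\lambda\mathcal S-\mathcal S\mathcal V,\qquad\alpha\mathbb E[\Theta^\top U]=\lambda\mathbb E[\Gamma^\top\Gamma].\tag{5}$$
Let $\mathrm{Ent}$ denote Shannon entropy. Since $U\cdot\Theta=\mathrm{Ent}(p)-l$,
$$\mathbb E\,l+\lambda\|\Gamma\|^2/\alpha=\mathbb E\,\mathrm{Ent}(p)\le\ln K.\tag{6}$$

**Proposition 1** (cf. [8]). *Under Assumption 1, (1) has exactly one solution for all $\alpha,\lambda>0$.*

*Proof.* See Appendix A. ∎

The next definition expresses linear separability in the language of state evolution.

**Definition 2** (Separators). A *field of level $\alpha$* is a random vector
$$\Theta=G_0\mathcal B+(G+\Xi)\mathcal S\in\mathbb R^K .$$
Here $\mathcal B,\mathcal S$ are deterministic, $G$ is a standard Gaussian vector of any finite dimension independent of $(G_0,y)$, and $\alpha\mathbb E[\Xi^\top\Xi]\le\mathcal I$. Let $s_k$ be the $k$th column of $\mathcal S$.

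- The *partition* of the field puts $j$ and $k$ together if $s_j=s_k$.
- The field is a *separator* if $\Theta_y=\max_k\Theta_k$ almost surely.
- A separator *has a margin* if $\Theta_y\ge\Theta_k+1$ whenever $s_k\ne s_y$.

Let $\alpha_{jk}$ be the supremum of the levels of separators with $s_j\ne s_k$. The set of *thresholds* is $\mathbb A=\{\alpha_{jk}:j\ne k\}$.

Taking $\mathcal B=0$ and $\Xi=-G$ shows $\alpha_{jk}\ge1$. In any separator, $\Xi(s_j-s_k)$ must cancel the negative part of $(G_0\mathcal B+G\mathcal S)\cdot e_{jk}$ when $y=j$, and its positive part when $y=k$. Therefore
$$\alpha_{jk}\le1/\mathbb E\min\{\mathbb P(y=j\mid G_0),\mathbb P(y=k\mid G_0)\}<\infty.\tag{7}$$

For $\alpha\notin\mathbb A$, write $j\sim k$ if $j=k$ or $\alpha_{jk}<\alpha$. This defines a partition $\pi$, the common refinement of the partitions of all separators of level $\alpha$. It coarsens strictly at each threshold, so $|\mathbb A|\le K-1$.

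**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) If $\alpha\notin\mathbb A$, then*
$$\limsup_{(\alpha',\lambda)\to(\alpha,0)}\rho_{\rm AT}(\alpha',\lambda)<1\qquad\text{and}\qquad\sup_{\lambda>0}\rho_{\rm AT}(\alpha,\lambda)<1 .$$
*As $\lambda\to0$, $\|\Gamma_j-\Gamma_k\|$ is bounded if $\alpha>\alpha_{jk}$ and of order $L$ if $\alpha<\alpha_{jk}$.*

*(b) If $\alpha\in\mathbb A$, then $\lim_{\alpha'\uparrow\alpha}\liminf_{\lambda\to0}\rho_{\rm AT}(\alpha',\lambda)=1$.*

By [1], $\|\Gamma_j-\Gamma_k\|$ is the limit of $|\omega^\star_j-\omega^\star_k|/\sqrt d$. So the gap closes exactly where two class vectors stop diverging from each other.

The proof uses two elementary facts about fields.

**(F1)** If $\mathcal Sb^\top=0$ and $\Theta\cdot b\ge0$ on some event $\{y=j\}$, then $\mathcal Bb^\top=0$, and so $\Theta\cdot b=0$. This holds because $G_0$ has full support given $y$.

**(F2)** Fields with bounded $(\mathcal B,\mathcal S)$ and levels tending to $\alpha$ converge in law along a subsequence, jointly with $(G_0,y)$, to a field of level $\alpha$. We use this for $G$ of fixed dimension, where it follows from tightness and Fatou's lemma.

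The fixed point is itself a field of level $\alpha$, with $\Xi=F\mathcal S^+$.

**Lemma 1.** *(a) For a separator with a margin there are vectors $h_y$ with $h_y(s_y-s_k)\ge1$ whenever $s_k\ne s_y$. If it has level $\alpha$, some separator with the same partition has level above $\alpha$.*

*(b) A separator of level above $\alpha$ can be replaced by one with a margin, the same partition, and level above $\alpha$.*

*(c) Let $\Theta$ be a separator with a margin, and $\Theta'$ a field with $\Theta'_y\ge\Theta'_k$ whenever $s_k=s_y$. If both have level above $\alpha$, so does some separator whose partition is the common refinement of theirs.*

*Proof.* See Appendix B. ∎

The next lemma shows that the eigenvalues of $\mathcal V$ of order $\lambda$ always correspond to a partition of the classes.

**Lemma 2.** *Let $(\alpha',\lambda)\to(\alpha,0)$ and $\lambda\mathcal V^{-1}\to\mathcal Z$. Suppose that, almost surely, $\mathcal P\to\bar{\mathcal P}$ and $p/\lambda$ converges in $[0,\infty]^K$. Put $A=\{k:p_k/\lambda\to\infty\}$.*

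*(a) $\bar{\mathcal P}$ is the identity on $T_A\mathcal Z^{1/2}$.*

*(b) The range of $\mathcal Z$ is $D_\sigma$ for a partition $\sigma$. Along a subsequence, $\Pi_{D_\sigma}\mathcal V\Pi_{D_\sigma}=O(\lambda)$.*

*Proof.* See Appendix C. ∎

### A. Proof of Theorem 2(a)

Take a sequence $(\alpha',\lambda)\to(\alpha,0)$. It suffices to prove the bounds along a subsequence, since Theorem 1 covers $\lambda$ bounded away from zero. In identities, $\alpha$ stands for the current value. Put
$$\Pi=\Pi_{D_\pi},\qquad\Pi_\perp=\mathcal I-\Pi,\qquad q=\sum_{k\not\sim y}p_k .$$
By Lemma 1(b,c), there is a separator $\Theta'$ with a margin, partition $\pi$, and level $\alpha_1>\alpha$. By the polar decomposition of $\mathcal S'$, we may take its Gaussian vector $G'$ to be $K$-dimensional.

*Step 1: $\|\Gamma\Pi_\perp\|$ and $\|\Theta\Pi_\perp\|$ are bounded.* Otherwise, by (F2), $\Theta\Pi_\perp/\|\Gamma\Pi_\perp\|$ converges to a field $\Theta''$ of level $\alpha$. The rows of $\mathcal B''$ and $\mathcal S''$ lie in $D_\pi^\perp$ and are not all zero.

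By (6), $\mathbb E(\Theta_k-\Theta_y)_+\le\ln K$, so $\Theta''_y\ge\Theta''_k$ for $k\sim y$. Lemma 1(c), applied just below $\alpha$, forces $s''_j=s''_k$ for $j\sim k$. Thus $\mathcal S''=0$, and (F1) gives $\mathcal B''=0$, a contradiction.

*Step 2: $\|\Gamma\|\le CL$ and $\|q\|\le C\lambda L$.* Let $\mathcal N=\mathcal S\mathcal V\mathcal S'^\top$. Choose an orthogonal $\mathcal O$ such that $\mathrm{tr}(\mathcal O^\top\mathcal N)$ equals the nuclear norm $\|\mathcal N\|_*$. Couple the two fields by $G'=G\mathcal O$.

By (4), $U\cdot\Theta'\ge0$. Also $\|\alpha\mathbb E[\Xi'^\top\Xi]\|_2\le\sqrt{\alpha/\alpha_1}$. Hence (1) and (5) give
$$0\le\alpha\mathbb E[U\cdot\Theta']\le C\lambda\|\Gamma\|-\big(1-\sqrt{\alpha/\alpha_1}\big)\|\mathcal N\|_*.\tag{8}$$
Since $|\mathcal N|^2=\alpha\|U\mathcal S'^\top\|^2$ and $q\le h_y\mathcal S'U^\top$, we get $\|q\|\le C\lambda\|\Gamma\|$.

Next use (5), Step 1, and the bounds $\Theta_y-\Theta_k\le\ln(1/p_k)$ and $p_k\ln(1/p_k)\le Lp_k+\lambda$. They give
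$$\lambda\|\Gamma\Pi\|^2=\alpha\mathbb E\sum_{k\not\sim y}p_k\,e_{yk}\cdot\Theta\Pi\le\alpha L\,\mathbb Eq+C\lambda+C\|q\|.\tag{9}$$
So $\|\Gamma\|^2\le C+CL\|\Gamma\|$, and both claims follow.

*Step 3: $\mathcal V\ge c\Pi_\perp$.* We have $|U\Pi|\le\sqrt2q$. By Steps 1 and 2, $\mathbb E[F\mathcal VF^\top]=\mathbb E[U\cdot F]\le C$. Cauchy–Schwarz then gives $\|U\cdot b\|^2\le Cb\mathcal Vb^\top$ for all $b$. Also
$$\|U\cdot b\Pi\|^2\le C\lambda^2L^2|b|^2\le Cb\mathcal Vb^\top .$$

Every limit in law of $p$ is positive exactly on the block of $y$. A nonzero $b\in D_\pi^\perp$ is nonconstant on some block, and in the limit $U\cdot b>0$ when $y$ maximizes $b$ on that block. By compactness, $\|U\cdot b\Pi_\perp\|\ge c|b\Pi_\perp|$ for all $b$. The three bounds together prove the claim.

*Step 4: the off-diagonal block.* Index matrix blocks by $1$ for $D_\pi$ and $2$ for $D_\pi^\perp$. Only pairs $j\not\sim k$ in (4) contribute to $\Lambda_{11}$ and $\Lambda_{21}$, and these pairs sum to a matrix of norm at most $Cq$. Hence $\nu:=\|\mathcal V_{11}\|_2\le C\lambda L$ by (1). We claim that
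$$|(\mathcal V^{-1})_{21}|\le C\sqrt{L\nu/\lambda}.\tag{10}$$

Put $\mathcal J=\mathcal V_{11}^{-1}\mathcal V_{12}$, $\mathcal R=(\mathcal V+\Lambda)^{-1}$ and $\mathcal W=\mathcal V_{11}+\Lambda_{11}$. Block inversion gives $(\mathcal V^{-1})_{21}=-(\mathcal V^{-1})_{22}\mathcal J^\top$. The $(2,1)$ block of the equation $\mathcal I-\lambda\mathcal V^{-1}=\alpha\mathbb E[\mathcal R\Lambda]$ reads
$$\lambda(\mathcal V^{-1})_{22}\mathcal J^\top=\alpha\mathbb E\big[\mathcal R_{22}\big(\Lambda_{21}\mathcal W^{-1}\mathcal V_{11}-\mathcal J^\top\mathcal V_{11}\mathcal W^{-1}\Lambda_{11}\big)\big].$$
Multiply on the right by $\mathcal J$ and take traces. The left side is at least $c\lambda|\mathcal J|^2$. The last term contributes a nonpositive amount, because $\mathcal V_{11}\mathcal W^{-1}\Lambda_{11}\ge0$.

By Step 3, $\mathcal R_{22}\le(\mathcal V^{-1})_{22}\le C\mathcal I$. Moreover, $|\Lambda_{21}\mathcal W^{-1/2}|\le C\sqrt q$ and $|\mathcal W^{-1/2}\mathcal V_{11}|\le C\sqrt\nu$. Thus $\lambda|\mathcal J|\le C\sqrt{\lambda L\nu}$, proving (10).

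*Step 5: the limit.* Pass to a subsequence, using Skorokhod's representation, such that Lemma 2 applies and the following limits exist. A bar on $\mathcal B,\mathcal S,\Gamma,F,\Theta$ denotes the limit after division by $L$. For $k\not\sim y$, let $\bar p_k=\lim p_k/(\lambda L)$, and put
$$\bar q=\sum_{k\not\sim y}\bar p_k,\qquad\bar U=\sum_{k\not\sim y}\bar p_ke_{yk}\Pi .$$
By Step 1, $\bar\Theta\in D_\pi$. Since $\ln p_y$ is tight,
$$\bar\Theta_y-\bar\Theta_k\ge1\ \text{ for }k\not\sim y,\quad\text{with equality if }\bar p_k>0.\tag{11}$$
By (F1), $\bar\Theta$ is a separator with partition $\pi$. This proves the assertion about $\Gamma_j-\Gamma_k$.

By Step 3, the range of $\mathcal Z$ lies in $D_\pi$. By (10) and $F=U\mathcal V^{-1}$, the variable $\bar F-\bar U\mathcal Z$ is bounded. Suppose $e_{jk}\mathcal Z=0$ for some $j\not\sim k$. Then $\bar F_j-\bar F_k$ is bounded, while $\bar\Gamma_j-\bar\Gamma_k$ is unbounded below on $\{y=j\}$. This contradicts (11).

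So $\sigma=\pi$ in Lemma 2, and $\nu=O(\lambda)$. By Step 3 and the min–max principle, each eigenvalue of $\mathcal V$ is at most $C\lambda$ or at least $c$. Now (3) gives $\rho_{\rm AT}\le1-c$. ∎

### B. Proof of Theorem 2(b)

First fix $\alpha'\notin\mathbb A$ whose partition $\pi$ has at least two blocks. Let $\lambda\to0$ along a sequence attaining $\liminf\rho_{\rm AT}$, and take the limit of Step 5.

Since $\nu=O(\lambda)$, (10) now gives $\bar F=\bar U\mathcal Z$. Put $D=D_\pi\cap H$. By (11), $\bar\Theta$ is the projection of $\bar\Gamma$, in the metric $\mathcal Z^{-1}$, onto the polyhedron
$$\{\theta\in D:\ \theta_y-\theta_k\ge1\text{ for }k\not\sim y\}.$$

*Step 1: the rows of $\bar{\mathcal S}$ span $D$.* Let $T$ be the span of the support of $\bar U$. The row space of $\bar{\mathcal S}$ contains $T\mathcal Z$, so it suffices to show $T=D$.

Suppose not. Choose a generic $b\in D\cap T^\perp$, so that $b_j=b_k$ only if $e_{jk}\Pi\in T$. Let $I\ne[K]$ be the set on which $b$ is maximal. Then $T_I\Pi\subset T$.

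For $y\in I$, the identity $\bar U\cdot b=0$ forces $\bar U\in T_I\Pi$. For $y\notin I$, we have $\bar q>0$ with positive probability, since $\bar\Gamma$ alone can violate (11). In that case $\bar U\notin T_I\Pi$. So $\dim T>\dim T_I\Pi$, and some nonzero $x\in T\mathcal Z$ is constant on $I$. After changing its sign if needed, $x_k$ exceeds this constant for some $k$.

For every $t$, the event $\{y\in I,\ |\bar\Gamma-tx|\le1\}$ has positive probability. On it,
$$\bar U\mathcal Z\bar U^\top=\bar q-\bar U\cdot\bar\Gamma\le C|\bar U| .$$
So $\bar\Theta=tx+O(1)$, which contradicts (11) for large $t$.

*Step 2: counting active constraints.* Let $T^+=\mathrm{span}\{e_{yk}\Pi:\bar p_k>0\}$, and let $\mathcal Q$ be the orthogonal projector onto $T^+\mathcal Z^{1/2}$. Off finitely many hyperplanes, the Lipschitz map $\bar\Gamma\mapsto\bar F$ has Jacobian $-\mathcal Z^{-1/2}\mathcal Q\mathcal Z^{1/2}$.

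Since $F/L$ is bounded in mean square, (5) passes to the limit as $\alpha'\mathbb E[G^\top\bar F]=\bar{\mathcal S}(\mathcal Z-\mathcal I)$. Stein's lemma and Step 1 yield
$$\alpha'\mathbb E\mathcal Q=\mathcal I-\mathcal Z\quad\text{on }D.\tag{12}$$

For a nonzero subspace $N\subset D$, test (2) with the projector onto $N\mathcal Z^{1/2}$. By Lemma 2(a), $\bar{\mathcal P}$ is the identity on $T^+\mathcal Z^{1/2}$. Hence
$$\liminf_{\lambda\to0}\rho_{\rm AT}(\alpha',\lambda)\ge\frac{\alpha'\,\mathbb E\dim(N\cap T^+)}{\dim N}.\tag{13}$$

*Step 3: approaching the threshold.* Let $\alpha'\uparrow\alpha\in\mathbb A$, so that $\pi$ is eventually constant. Along a subsequence, $\mathcal Z\to\mathcal Z_*$ and the law of $T^+$, which takes finitely many values, converges.

Suppose $\mathcal Z_*$ is invertible on $D$. By (9),
$$\|\bar\Gamma\|^2\le\alpha'\mathbb E\bar q\le C\|\bar F\|\le C\|\bar\Gamma\|,$$
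uniformly in $\alpha'$. Then (F2) and (F1) give a separator with a margin, partition $\pi$ and level $\alpha$. Lemma 1(a) raises its level. This is impossible, because $\alpha=\alpha_{jk}$ for some pair that $\pi$ separates.

So $N=D\cap\ker\mathcal Z_*\ne\{0\}$. For each value of $T^+$, any limit of $T^+\mathcal Z^{1/2}$ contains $T^+\mathcal Z_*^{1/2}$ with codimension $\dim(N\cap T^+)$. The latter space is orthogonal to $N$. Therefore $\limsup\mathrm{tr}(\mathcal Q\Pi_N)\le\dim(N\cap T^+)$, and (12) gives
$$\dim N\le\lim\alpha'\,\mathbb E\dim(N\cap T^+).$$
Together with (13), this completes the proof. ∎

## IV. Examples

The number of points at which the gap closes can be as large as Theorem 2 allows.

**Proposition 2.** *For every $K$ there is a label law satisfying Assumption 1 with $|\mathbb A|=K-1$.*

*Proof.* See Appendix D. ∎

Next consider the symmetric model $\mathbb P(y=k\mid G_0)=\mathrm{softmax}(\beta G_0)_k$, with $\beta\ge0$. Define
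$$\mathcal K_y=\{\theta\in H:\theta_y=\max_k\theta_k\},\qquad X_t=(tG_0+G)\Pi_H,$$
$$\delta(t)=\mathbb E\,\mathrm{dist}^2(X_t,\mathcal K_y),\qquad\alpha_c=\frac{K-1}{\min_t\delta(t)} .$$
For $K=2$, $\alpha_c$ is the threshold of Candès and Sur [3].

**Theorem 3.** *In the symmetric model, $\mathbb A=\{\alpha_c\}$. At $\alpha=\alpha_c$, as $\lambda\to0$,*
$$1-\rho_{\rm AT}\asymp\sqrt\lambda\,\frac{(\ln\frac1\lambda)^{7/4}}{(\ln\ln\frac1\lambda)^{1/2}},\qquad\|\Gamma\|\asymp\frac1{\sqrt\lambda}\,\frac{(\ln\ln\frac1\lambda)^{1/2}}{(\ln\frac1\lambda)^{3/4}} .$$

*Proof.* See Appendix E. ∎

Thus the exponent $1/2$ in Theorem 1 cannot be improved even for the cross-entropy loss.

**Corollary 1.** *For $K=3$ and any $\beta$, we have $\alpha_c\ge12/5$. In particular, the model simulated in [1], with $\beta=1$ and $\alpha=2$, satisfies $\sup_{\lambda>0}\rho_{\rm AT}<1$.*

*Proof.* The cone $\mathcal K_y$ is a planar wedge of angle $2\pi/3$. A standard Gaussian projects to its apex with probability $1/6$ and to an edge with probability $1/2$. The conditional mean squared distances are $2$ and $1$. So $\delta(0)=5/6$, and Theorem 2(a) applies. ∎

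## V. Conclusion

For smooth convex losses, the inequality $\rho_{\rm AT}<1$ of [1] improves to (3) and no further. For the cross-entropy loss it improves to a uniform gap, except near the sampling ratios at which groups of classes become inseparable. For non-symmetric label laws we have shown that the gap closes on approaching each threshold. We have not determined its order exactly at such a threshold.

## Appendix A: Coupling of Fields and Proof of Proposition 1

**Lemma 3.** *Two fields of level $\alpha$ can be coupled, keeping their joint laws with $(G_0,y)$, so that $(G,G')$ is Gaussian, independent of $(G_0,y)$, and $\mathbb E[G^\top G']=\alpha\mathbb E[\Xi^\top\Xi']$.*

*Proof.* For $\|\mathcal O\|_2\le1$, give $(G,G')$ cross-covariance $\mathcal O$. Draw $\Xi$ and $\Xi'$ independently from their conditional laws given $(G_0,y,G)$ and $(G_0,y,G')$.

By Cauchy–Schwarz, the map $\mathcal O\mapsto\alpha\mathbb E[\Xi^\top\Xi']$ preserves the unit ball of $\|\cdot\|_2$. It is continuous, as one sees by approximating the two conditional means in mean square by bounded continuous functions. Brouwer's theorem gives a fixed point. ∎

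Suppose both levels exceed $\alpha$. Then the covariance of $(G,G')$ strictly dominates $\alpha$ times the second-moment matrix of $(\Xi,\Xi')$, and so is invertible. After whitening, the fields share one pair $(G,\Xi)$ of level above $\alpha$, and the column spaces of $\mathcal S$ and $\mathcal S'$ intersect trivially. We call this *joining* the fields.

*Proof of Proposition 1.* Since $|U|\le\sqrt2$ and $\Lambda\le\mathcal I$, the equations (1) define a continuous self-map of a compact convex set of triples with $\lambda\mathcal I\le\mathcal V\le(\lambda+\alpha)\mathcal I$. So a solution exists.

Couple two solutions by Lemma 3. The computation behind (5) gives $\alpha\mathbb E[\Theta'^\top U]=\lambda\mathbb E[\Gamma'^\top\Gamma]$, and likewise with the roles exchanged. By convexity,
$$\lambda\|\Gamma-\Gamma'\|^2=\alpha\mathbb E[(U-U')\cdot(\Theta-\Theta')]\le0 .$$
Hence $\mathcal B=\mathcal B'$, $\mathcal C=\mathcal C'$ and $\alpha\|F-F'\|^2=\|G\mathcal S-G'\mathcal S'\|^2=0$. Thus $U=U'$ and $U(\mathcal V^{-1}-\mathcal V'^{-1})=0$.

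The support of $U$ spans $H$, because $U\cdot b>0$ when $y$ maximizes a nonconstant $b$. So $\mathcal V=\mathcal V'$. ∎

## Appendix B: Proof of Lemma 1

Let $\Theta$ be a separator. Let $\Phi_y$ be the set of $k$ such that $s_k$ lies in the smallest face of $\mathrm{conv}\{s_1,\dots,s_K\}$ containing $s_y$. Choose $h_y$ such that $h_y(s_y-s_k)$ is zero on $\Phi_y$ and at least $1$ elsewhere.

We can write $s_y=\sum_{k\in\Phi_y}t_ks_k$ as a convex combination with positive weights. Applying (F1) to $e_y-\sum t_ke_k$ shows that $\Theta$ is almost surely constant on $\Phi_y$.

*(a)* With a margin, $\Phi_y$ must be the block of $y$, which gives the first claim. Now replace $\Xi$ by
$$(1-\varepsilon)\Xi+(C\varepsilon|\Xi|-1)_+h_y,\qquad C=\max_{j,k}|s_j-s_k| .$$
The result is a separator. The second term has norm $o(\varepsilon)$, so the level increases for small $\varepsilon$.

*(c)* Join the fields, and choose $h_y$ orthogonal to the columns of $\mathcal S'$. Consider
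$$\Theta+\varepsilon\Theta'+\varepsilon(1+2|\Theta'|)h_y\mathcal S.\tag{14}$$
This is a field with matrix $\mathcal S+\varepsilon\mathcal S'$, so its partition is the common refinement. Its $\Xi$ has been perturbed by $O(\varepsilon)$ in norm, so its level is above $\alpha$ for small $\varepsilon$. The difference between its coordinates $y$ and $k$ is at least $\varepsilon$ for $k\notin\Phi_y$, and equals $\varepsilon(\Theta'_y-\Theta'_k)$ for $k\in\Phi_y$. So it is a separator.

*(b)* Let $\Theta$ have level $\alpha_1>\alpha$. Consider a block $J$ with $\Phi_j\ne J$ for $j\in J$, and pick $k\in\Phi_j\setminus J$. On the event $\Omega_J=\{J\subset\Phi_y\}$ we have $k\in\Phi_y$, so $\Theta_j=\Theta_k$. There $\Xi(s_j-s_k)$ cancels $G(s_j-s_k)+G_0\mathcal Be_{jk}^\top$. Taking second moments gives $\alpha_1\mathbb P(\Omega_J)\le1$.

Let $g$ be a fresh standard Gaussian, and put $\xi=(M^{-1}1_{\{y\in J\}}-g)1_{\Omega_J}$. For large $M$, the field $M(g+\xi)\mathbf 1_J$ has level above $\alpha$. On $\Omega_J$ it equals $1_{\{y\in J\}}\mathbf 1_J$.

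Join these fields over all such $J$, and let $\Theta'$ be their sum. Then $\Theta'_y-\Theta'_k=1$ for every $k\in\Phi_y$ outside the block of $y$. So (14), divided by $\varepsilon$, has a margin and the partition of $\Theta$. ∎

## Appendix C: Proof of Lemma 2

Split (4) as $\Lambda=\Lambda'+\Lambda''$, where $\Lambda'$ collects the pairs inside $A$. The largest $p_k$ is at least $1/K$. So, almost surely, $\Lambda'\ge M\lambda\Pi_{T_A}$ with $M\to\infty$, and $\Lambda''=O(\lambda)$.

*(a)* For $b\in T_A$, put $x=b(\lambda\mathcal V^{-1})^{1/2}$. Then
$$x(\mathcal I-\mathcal P)x^\top=\lambda b(\mathcal V+\Lambda)^{-1}b^\top\le|b|^2/M\to0 .$$

*(b)* For subspaces $D\ni\mathbf 1$, define
$$r(D)=\dim D-\dim(D\cap T_A^\perp)=\dim T_A-\dim(T_A\cap D^\perp)$$
and $\psi(D)=\dim D-\alpha\mathbb E\,r(D)$. The function $\psi$ takes finitely many values and satisfies
$$\psi(D+D')+\psi(D\cap D')\ge\psi(D)+\psi(D').\tag{15}$$
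So it has a smallest maximizer $D_*$.

*Step 1: $D_*$ comes from a partition.* Let $\varphi_k\ne0$ be the $k$th coordinate functional on $D_*$. The rank of $(\varphi_k)_{k\in A}$ is $r(D_*)+1$.

Choose an ordered basis of the dual space among the $\varphi_k$. Let $\sigma(k)$ be the least $i$ such that $\varphi_k$ is spanned by the first $i$ basis elements. Functionals with distinct values of $\sigma$ are linearly independent. So the level sets of $\sigma$ form a partition with $\dim D_\sigma=\dim D_*$ and
$$r(D_\sigma)=|\sigma(A)|-1\le r(D_*) .$$
Hence $D_\sigma$ is a maximizer, and $D_\sigma=D_*$.

*Step 2: the range $D_0$ of $\mathcal Z$ lies in $D_*$.* Let $\mathbf 1\in D\subsetneq D_0$. The space $N=D^\perp\mathcal Z^{1/2}\subset D_0$ has dimension $\dim D_0-\dim D$. It contains $(T_A\cap D^\perp)\mathcal Z^{1/2}$, which has dimension $r(D_0)-r(D)$. By (a) and (2),
$$\alpha\mathbb E[r(D_0)-r(D)]\le\alpha\mathbb E\,\mathrm{tr}(\bar{\mathcal P}\Pi_N)=\dim N-\mathrm{tr}(\mathcal Z\Pi_N)<\dim N .$$
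So $\psi(D)<\psi(D_0)$. But (15) gives $\psi(D_0\cap D_*)\ge\psi(D_0)$. Hence $D_0\subset D_*$.

*Step 3: $\mathcal V=O(\lambda)$ on $D_*$.* Let $\mathcal V_*,\Lambda_*$ be the compressions of $\mathcal V,\Lambda$ to $D_*$, and form $\mathcal P_*$ from them. We use the identity
$$b\Lambda(\mathcal V+\Lambda)^{-1}\mathcal Vb^\top=\min_x\big[x\Lambda x^\top+(b-x)\mathcal V(b-x)^\top\big].\tag{16}$$
Restricting $x$ to $D_*$ turns (1) into $\mathcal I-\lambda\mathcal V_*^{-1}\le\alpha'\mathbb E\mathcal P_*$.

Pass to a subsequence on which $\lambda\mathcal V_*^{-1}\to\mathcal Z_1$, with range $D_1\ni\mathbf 1$ and kernel $N\subset D_*$. Assume also that, for each value of $A$, the spaces $T_A\Pi_{D_*}\mathcal V_*^{-1/2}$ converge to some $\hat T$. This space has dimension $r(D_*)$. It contains $T_A\Pi_{D_*}\mathcal Z_1^{1/2}$, which has dimension $r(D_1)$ and is orthogonal to $N$. So $N\cap\hat T^\perp$ has codimension at most $r(D_*)-r(D_1)$ in $N$.

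For $b\in N\cap\hat T^\perp$, choose $x\to b$ in $D_*$ orthogonal to $T_A\Pi_{D_*}\mathcal V_*^{-1/2}$. Then $x\mathcal V_*^{-1/2}$ annihilates $\Lambda'$, and (16) gives
$$b\mathcal P_*b^\top\le|b-x|^2+O(\lambda)\,x\mathcal V_*^{-1}x^\top\to0 .$$
Since $\mathcal P_*\le\mathcal I$, taking traces over $N$ gives $\dim N\le\alpha\mathbb E[r(D_*)-r(D_1)]$. This says $\psi(D_1)\ge\psi(D_*)$.

Therefore $D_1=D_*$ and $\mathcal V_*=O(\lambda)$. By the min–max principle, $\mathrm{rank}\,\mathcal Z\ge\dim D_*$, so $D_0=D_*$. ∎

## Appendix D: Proof of Proposition 2

For $i<K$, flip the sign of $G_{0,i}$ independently with probability $\varepsilon_i\in(0,1/2)$. Let $y$ be the first index whose resulting sign is positive, and let $y=K$ if there is none. By (7), $\alpha_{jK}\le2^K/\varepsilon_j$.

For a lower bound, put $M_i=M^{4^{j-i}}$ and $\Gamma_i=M_iG_{0,i}+G_i$ for $i\le j$. Put $\Gamma_i=0$ for $i>j$. A correction $\Xi$ of the first $j$ coordinates, with $|\Xi|\le\sqrt K(\max_k\Gamma_k-\Gamma_y)$, makes $\Gamma+\Xi$ a separator with $s_j\ne s_K$.

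Suppose none of the first $j$ signs is flipped. For $k\ne y$, the difference $\Gamma_k-\Gamma_y$ vanishes unless $i=\min(y,k)\le j$. In that case
$$\Gamma_k-\Gamma_y\le W_i-M_i|G_{0,i}|,\qquad W_i=|G_i|+\max_{m>i}|\Gamma_m| .$$
Since $W_i$ is independent of $G_{0,i}$,
$$\mathbb E(W_i-M_i|G_{0,i}|)_+^2\le C\,\mathbb EW_i^3/M_i\le C/M .$$
So $\|\Xi\|^2\le C/M+C_M\sum_{i\le j}\varepsilon_i$.

Thus $\alpha_{jK}\to\infty$ as $\varepsilon_1,\dots,\varepsilon_j\to0$, uniformly in the other flip probabilities. Choosing $\varepsilon_{K-1},\dots,\varepsilon_1$ successively small enough gives $\alpha_{K-1,K}<\dots<\alpha_{1K}$. ∎

## Appendix E: Proof of Theorem 3

Let $X_t+\xi^t$ be the projection of $X_t$ onto $\mathcal K_y$. Explicitly, $\xi^t=\sum_{k\ne y}x^t_ke_{yk}$, where
$$x^t_k=(X_{t,k}-X_{t,y}-\eta_t)_+,\qquad\eta_t=\sum_{k\ne y}x_k^t=\max_{A\ni y}\frac1{|A|}\sum_{k\in A}X_{t,k}-X_{t,y}.$$
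The function $\delta$ is convex and coercive, with $\delta'(t)=-2\mathbb E[G_0\cdot\xi^t]$. It is locally strongly convex, because the squared distance equals $|X_t|^2$ on the polar cone. Let $\tau$ be its minimizer, and put $\delta_c=\delta(\tau)$.

*Step 1: the threshold.* Symmetry and the identity $X_\tau\cdot\xi^\tau=-|\xi^\tau|^2$ give
$$\mathbb E[G_0^\top\xi^\tau]=0,\qquad\alpha_c\mathbb E[(\xi^\tau)^\top\xi^\tau]=\Pi_H=-\alpha_c\mathbb E[G^\top\xi^\tau].\tag{17}$$
So $X_\tau+\xi^\tau$ is a separator of level $\alpha_c$ with distinct columns.

Conversely, by (17), the derivation of (8) applies with $U=\Xi=\xi^\tau$, $\lambda=0$ and $\mathcal S=\mathcal V=\Pi_H$. It gives $\mathcal S'\Pi_H=0$ for every separator of level above $\alpha_c$. Hence $\mathbb A=\{\alpha_c\}$.

*Step 2: scalar equations.* From now on $\alpha=\alpha_c$. By uniqueness and symmetry, $\mathcal B=ts\Pi_H$, $\mathcal S=s\Pi_H$ with $s>0$, and $\mathcal V=v\mathcal I$ on $H$. Put
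$$a=\frac1{vs},\qquad z=\frac\lambda v,\qquad x=ap,\qquad\xi=F/s=ae_y-x .$$
Then (1), (5) and (6) become
$$\|\xi\|^2=\delta_c,\qquad\mathbb E[G\cdot\xi]=\delta_c(z-1),\qquad\mathbb E[G_0\cdot\xi]=\delta_czt,$$
$$\mathbb E\,\mathrm{Ent}(p)-\mathbb E\,l=\delta_c(1+t^2)zs/a.\tag{18}$$

For $u\in\mathbb R$, let $Q_u=|\xi-\xi^u|^2+2(X_u+\xi^u)\cdot\xi$. The second term is nonnegative and $\xi_y\le a$. Therefore
$$Q_u\ge|\xi-\xi^u|^2\ge(\eta_u-a)_+^2,\qquad\mathbb EQ_u=\delta(u)-\delta_c+2\delta_cz(1+ut).\tag{19}$$

Since $|\xi|\le\sqrt2a$, we have $a\ge c$. Since $\mathbb E(1-p_y)\le C/a$, concavity of entropy gives
$$\mathbb E\,l\le\mathbb E\,\mathrm{Ent}(p)\le C\ln(e+a)/a.\tag{20}$$
Finally, $\ln K\ge\mathbb E(\max_k\Theta_k-\Theta_y)\ge c|t|s-Cs$. So $|t|s\le C(1+s)$ and $\|l\|\le C(1+s)$.

*Step 3: a priori bounds.* By (17), $\mathbb E[\xi^\tau\cdot\Theta]=-\frac s2\|\xi-\xi^\tau\|^2$. Also
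$$\Theta_y-\Theta_k=\ln(a/x_k)-l\ge\ln a-x_k-l .$$
Hence
$$\frac s2\|\xi-\xi^\tau\|^2+\mathbb E[\eta_\tau]\ln a\le C+\mathbb E[\eta_\tau l]\le C+C\sqrt{\ln(2+s)}\,\frac{\ln(e+a)}a .$$
The last step uses (20) after truncating $\eta_\tau$, which has Gaussian tails, at $C\sqrt{\ln(2+s)}$. So both $a$ and $s\|\xi-\xi^\tau\|^2$ are at most $C\sqrt{\ln(2+s)}$.

Suppose $s$ stays bounded along a sequence $\lambda\to0$. Then $a$ is bounded, so $v\ge c$ and $z\to0$. Since $v\le\lambda+\alpha$, we also have $s\ge c$, so $t$ is bounded. This contradicts (19) at $u=\tau$, because $\eta_\tau$ is unbounded.

Therefore $s\to\infty$, $t$ is bounded, and $\|\xi-\xi^\tau\|\to0$. By (19), $a\to\infty$.

Put $\eta=\eta_t$, $m_0=\mathbb P(\eta>a)$, and $m_j=\mathbb E(\eta-a)_+^j$ for $j=1,2$. Given $y$, $\eta$ is the maximum of zero and finitely many nondegenerate linear forms. The log-likelihood of $y$ is Lipschitz in $G_0$. So each form has a density equal to a Gaussian density times the exponential of a uniformly Lipschitz function. Consequently,
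$$m_j\asymp a^{-j}m_0,\qquad\ln(1/m_0)\asymp a^2,\qquad\mathbb P(\eta>a-1)\le e^{Ca}m_0.\tag{21}$$

For $A\ni y$ we have $\sum_{k\in A}\xi_k\ge0$. Averaging $\Theta_k-\Theta_y$ over $A$ gives $l\ge s(\eta-a)_+$. By (20) and (21),
$$m_0\le C\ln a/s,\qquad a\asymp\sqrt{\ln s}.\tag{22}$$

*Step 4: pointwise estimates.* Put $\varepsilon=\ln s/s$. The relation $p=\mathrm{softmax}(\Theta)$ says that, for some $\mu$,
$$x_k+s^{-1}\ln(sx_k)=X_{t,k}+a1_{\{k=y\}}-\mu,\qquad\sum_kx_k=a.\tag{23}$$
Considering $sx_k\le1$ and $sx_k>1$ separately, $x_k$ is within $2\varepsilon$ of the positive part of the right side. These positive parts are all monotone in $\mu$. So $x$ is within $C\varepsilon$ of the Euclidean projection $\hat x$ of $X_t+ae_y$ onto the simplex of mass $a$.

As a function of $\xi$, $Q_t$ equals $|X_t+\xi|^2-|X_t+\xi^t|^2$. So $\hat\xi=ae_y-\hat x$ minimizes it over the corresponding simplex. Comparing with $\min(1,a/\eta)\xi^t$ gives $|\hat\xi-\xi^t|^2\le2(\eta-a)_+^2$. Thus
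$$|\xi-\xi^t|\le\Delta:=C\varepsilon+\sqrt2(\eta-a)_+.\tag{24}$$

We have $(X_t+\xi^t)\cdot\xi=\sum_kx_k\,e_{yk}\cdot(X_t+\xi^t)$. A nonzero term has $x_k^t=0$, so $x_k\le\Delta$. That term is at most $x_k(s^{-1}\ln(a/x_k)+2\Delta)\le C\Delta^2$. Hence
$$m_2\le\mathbb EQ_t\le C(m_2+\varepsilon^2),\qquad z\le C(m_2+\varepsilon^2).\tag{25}$$

By (24), $l\le\ln K+2s\Delta$ everywhere. On $\{\eta\le a-1\}$ we also have $a-\xi_y\ge1/2$, and so
$$l\le\frac{\xi_y}{a-\xi_y}\le\frac{2\xi_y+4\xi_y^2}{a}.$$
With (21) and (22), these bounds give
$$sm_1\le\mathbb E\,l\le C(sm_1+1/a).\tag{26}$$

*Step 5: the scale of $s$.* Since $x_k\to x_k^\tau$ in mean square for $k\ne y$, (20) sharpens to $\mathbb E\,\mathrm{Ent}(p)\asymp\ln a/a$. By (21), (22) and (25), the right side of (18) is $o(\ln a/a)$. So (26) gives
$$sm_1\asymp\frac{\ln a}a,\qquad m_2\asymp\frac{\ln a}{sa^2}.$$

Hölder's inequality gives
$$|\delta'(t)|\le Cz+2\mathbb E[|G_0|\Delta]\le C(z+\varepsilon+m_0^{3/4})\le Cs^{-2/3}.$$
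By local strong convexity, $\delta(t)-\delta_c\le Cs^{-4/3}=o(m_2)$. Now (19) and (25) yield $z\asymp m_2$. Therefore
$$\lambda=\frac z{as}\asymp\frac{\ln a}{s^2a^3},\qquad\text{and so}\qquad\|\Gamma\|\asymp s\asymp\frac{(\ln L)^{1/2}}{\sqrt\lambda\,L^{3/4}}.\tag{27}$$

*Step 6: the gap.* By symmetry, $\mathbb E\mathcal P^2$ is a multiple of $\Pi_H$. By Cauchy–Schwarz, the maximum in (2) is then attained at a multiple of $\Pi_H$. So
$$1-\rho_{\rm AT}=z+\frac\alpha{K-1}\mathbb E\,\mathrm{tr}(\mathcal P-\mathcal P^2).$$

Let $k^*$ maximize $p_k$. By (4), $b\Lambda b^\top\asymp\sum_kp_k(b_k-b_{k^*})^2$. So the nonzero eigenvalues of $\Lambda/v$ are comparable to the numbers $sx_k$, $k\ne k^*$. With $\phi_k=sx_k/(1+sx_k)$, this gives
$$\mathrm{tr}(\mathcal P-\mathcal P^2)\asymp\sum_{k\ne k^*}\frac{\phi_k}{1+sx_k}.$$

Condition on everything except $G_k$. Differentiating (23) gives
$$\frac{dG_k}{dx_k}=\frac1{\phi_k}+\frac1{\sum_{j\ne k}\phi_j},$$
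which lies between $1/\phi_k$ and $2/\phi_k$ when $k\ne k^*$. So the $k$th term has mean at most $C\int_0^a(1+su)^{-1}du\le C\varepsilon$.

For the lower bound, restrict to $k\ne y$, with $G_0$ and the other coordinates of $G$ bounded by $1$. Let $G_k$ cross a sufficiently large fixed interval. By (24), $x_k$ then covers $[C\varepsilon,1]$ while $k^*=y$. So the mean is at least $c\int_{C\varepsilon}^1(1+su)^{-1}du\ge c\varepsilon$.

Since $z=o(\varepsilon)$, we obtain $1-\rho_{\rm AT}\asymp\ln s/s$. Substituting (27) completes the proof. ∎

## References

[1] B. Çakmak, Y. M. Lu, and M. Opper, "A convergence analysis of approximate message passing with non-separable functions and applications to multi-class classification," arXiv:2402.08676, 2024.

[2] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

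[3] E. J. Candès and P. Sur, "The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression," *Ann. Statist.*, vol. 48, 2020.

[4] A. Montanari, F. Ruan, Y. Sohn, and J. Yan, "The generalization error of max-margin linear classifiers," arXiv:1911.01544.

[5] T. Koriyama and P. C. Bellec, "Phase transitions for the existence of unregularized M-estimators in single index models," arXiv:2501.03163, 2025.

[6] S. Franz and G. Parisi, "The simplest model of jamming," *J. Phys. A*, vol. 49, 2016.

[7] "Universal law of double descent from a single eigenvalue," arXiv:2612.47897, Appendix F.2.

[8] K. Asgari, A. Montanari, and B. Saeed, "Local minima of the empirical risk in high dimension: General theorems and convex examples," arXiv:2502.01953, 2025.

[9] Z. Ji and M. Telgarsky, "Risk and parameter convergence of logistic regression," arXiv:1803.07300, 2018.

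[10] J. Bennett, A. Carbery, M. Christ, and T. Tao, "The Brascamp–Lieb inequalities: finiteness, structure and extremals," *Geom. Funct. Anal.*, vol. 17, 2008.

[11] T. Ando, "Concavity of certain maps on positive definite matrices and applications to Hadamard products," *Linear Algebra Appl.*, vol. 26, 1979.
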